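\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\E{\mathbf E}
\def\Pr{\mathbf P}
\def\R{\mathbb R}
\def\cP{\mathcal P}
\def\cF{\mathcal F}
\def\cB{\mathcal B}
\def\sF{\mathsf F}
\def\sS{\mathsf S}
\def\sL{\mathsf L}
\def\cost{\operatorname{cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\begin{document}
\title{Perfectly Secure Universal Steganographic Systems for Hidden Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct perfectly secure stegosystems that hide information inside covertexts whose parts are dependent and whose distribution is unknown. The covertexts are drawn independently. Each is a known function of a hidden configuration of at most $n$ bits, generated by an exponential family with a fixed number of unknown parameters and with statistics in $\{0,\dots,n\}$. Hidden Markov texts and noisy or compressed Ising images are examples. For every $\eta\in(0,1)$ and every $N$ exceeding a polynomial in $n/\eta$, the system sends $N$ covertexts that have exactly the distribution of the source, and the secret text is decoded without error. The rate is within $\eta$ bits of the entropy of a whole covertext, and the encoder draws on average at most $(1+\eta)N$ covertexts. Systems that permute covertexts need $N$ exponential in the entropy to reach this rate. For hidden Markov texts we also show that the degree of the polynomial must grow at least linearly with the number of states. Our bounds concern the number of samples; the systems are not computationally efficient.
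\end{abstract}

\section{Introduction}
In the prisoners' problem \cite{sim}, Alice sends Bob innocent-looking documents, called covertexts, which are inspected by Eve. Alice would like these documents to carry a secret text whose presence Eve cannot detect. Following Cachin \cite{ca}, a stegosystem is \emph{perfectly secure} if its output has the same distribution as ordinary covertexts. It is \emph{universal} for a class of sources if it achieves this without being told which source of the class is in use.

When the distribution is known, perfect security is a coupling problem \cite{dw}. For an unknown i.i.d.\ source, B.~Ryabko and D.~Ryabko \cite{rr} obtained it by permuting a block of $N$ covertexts, in the spirit of the random number generators of von Neumann and Elias \cite{vn,el}. Their rate tends to the entropy, but it never exceeds $\log(N!)/N\le\log N$ bits per covertext. If a covertext is an image or a text, its entropy is thus approached only with exponentially long blocks. To do better one has to write inside the covertexts, whose parts are not independent. This is the main open question of \cite{rr}, which mentions in particular the use of a single image.

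The known answers exchange words that are equiprobable under every source of the class. This works for memoryless sources \cite{wm,bh}, for Markov sources of bounded order \cite{rr2}, which is the result closest to ours, and for piecewise exchangeable sources \cite{ga}. Exact universal simulation and random number generation \cite{mw,sw} rest on the same idea. It can fail as soon as some variables are unobserved. Two blocks of binary texts are equiprobable under all two-state hidden Markov sources only if one block is a permutation of the other (see Section~\ref{sec:low}). Some assumption on the source is nevertheless needed. Even with computational security \cite{hla}, a black-box encoder for arbitrary channels needs order $2^w$ samples to put $w$ bits into a document \cite{dirr}; see also \cite[Theorem~2]{rr2}.

Our model is as follows. An oracle produces independent covertexts $x^*=x_1x_2\dots$ from an unknown distribution $\mu$ on a finite set $A$. The secret text $y^*=y_1y_2\dots$ consists of fair independent bits, as it does after encryption with a one-time pad. Alice may toss coins and call the oracle an almost surely finite number of times, and she sends $N$ covertexts $X_1,\dots,X_N$. This is the model of \cite{rr}, except that Alice may draw more covertexts than she sends. Bob has neither the oracle nor a key. From $X_1,\dots,X_N$ he computes a binary word, which must be a prefix of $y^*$ with probability one. The rate $L_N$ is the expected length of this word divided by $N$. An output that decodes to $r$ bits has probability at most $2^{-r}$, so perfect security implies $L_N\le h(\mu)$, where $h$ is the Shannon entropy. Logarithms are binary.

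A \emph{hidden exponential family of size $n\ge2$ with $d$ parameters} is given by a set $Z$ of at most $2^n$ configurations, a statistic $t:Z\to\{0,\dots,n\}^d$ and an arbitrary map $\phi$ of $Z$ onto $A$. For $\theta\in(0,\infty)^d$ write $\theta^\alpha=\prod_i\theta_i^{\alpha_i}$ and put
$$
P_a(\theta)=\sum_{z:\,\phi(z)=a}\theta^{t(z)},\qquad
P_C=\sum_{a\in C}P_a\ \ (C\subset A),\qquad
\mu_\theta(a)=\frac{P_a(\theta)}{P_A(\theta)} .
$$
The class $\cP$ of sources is the closure of $\{\mu_\theta\}$. Everyone knows $Z$, $t$ and $\phi$, but nobody observes $z$. We regard $d$ as fixed, and the degrees and coefficients of polynomial bounds may depend on it. Here are two examples.
\begin{itemize}
\item \emph{Hidden Markov texts} of length $\ell$, with $k$ states, $q$ output symbols and any initial distribution. The configuration is the path together with its output. The statistic records the initial state and counts the transitions of each kind. So $d=k+k^2q$ and $n=O(\ell)$.
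\item \emph{Noisy Ising images} on a grid of $\ell$ pixels. The configuration consists of a clean image and a copy with independently flipped pixels. The statistic counts the black pixels and the disagreeing neighbours of the clean image, and the flips. So $d=3$ and $n=2\ell$. The covertext is the noisy image or any known function of it, such as the output of a lossy compressor.
\end{itemize}

Our main result, Theorem~\ref{th:main}, gives for every hidden exponential family a perfectly secure universal stegosystem with error-free decoding and two further properties, both valid as soon as $N$ exceeds a polynomial in $n/\eta$. First, $L_N\ge h(\mu)-\eta$. Second, Alice draws on average at most $(1+\eta)N$ covertexts. These bounds are uniform over $\cP$. No mixing, positivity or identifiability is assumed, so periodic chains and critical fields are included. We do not bound the running time.

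The main outside ingredient is the theory of Bernoulli factories \cite{ko,np,hnp}, which turn a coin of unknown bias $p$ into a coin of bias exactly $\Psi(p)$. Other borrowed ideas are credited where they are used.

Section~\ref{sec:one} introduces the tools and gives a simple system that hides $h(\mu)-O(\log n)$ bits in one covertext, using polynomially many samples with high probability. Section~\ref{sec:main} contains the general construction. Section~\ref{sec:low} shows that for binary $k$-state hidden Markov texts, $k\ge4$, a perfectly secure error-free system with rate linear in $\ell$ needs $\Omega(\ell^{\lfloor k/2\rfloor-1})$ samples on average. Section~\ref{sec:disc} discusses what remains open.

\section{A simple universal stegosystem for one covertext}\label{sec:one}
We begin with an example. Let $Z=\{0,1\}^3$ and let $t$ count the ones. Let $\phi$ map $001$ to $a$, $011$ to $b$, both $010$ and $101$ to $c$, and the remaining configurations to $e$. Then
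$$
P_a=\theta,\quad P_b=\theta^2,\quad P_c=\theta+\theta^2,\quad P_e=1+\theta+\theta^2+\theta^3 .
$$
No two covertexts are equiprobable for all $\theta$, but the sets $\{a,b\}$ and $\{c\}$ are. So Bob can read $a$ and $b$ as $0$, read $c$ as $1$, and ignore $e$. Suppose Alice draws $c$ and has to send $0$. She must choose between $a$ and $b$ in the unknown proportion $1:\theta$, which she can do by calling the oracle until one of them appears.

In general we need exponentially many equiprobable sets, and we need to sample from one of them without waiting for the oracle to hit it. We deal with these two tasks in turn. Throughout, $D=(n+1)^d$.

\begin{lemma}\label{l:split}
Let $s=(n+1)^{d+1}$. Every $R\subset A$ can be partitioned into \emph{groups}, and every group into $2^r$ nonempty \emph{cells} of at most $s$ elements, with $r$ depending on the group, so that the following holds. The cells of a group are equiprobable under every $\mu\in\cP$. Groups with $r=0$ are singletons. If $r(a)$ denotes the value of $r$ for the group of $a$, then every random element $X$ of $R$ satisfies
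$$
\E\, r(X)\ge H(X)-(2d+3)\log(n+1)-2 .
$$
\end{lemma}
\begin{proof}
We use the sunflower lemma \cite{er}: among more than $s!(p-1)^s$ sets of size $s$ there are $p$ whose pairwise intersections all coincide. Its use for finding disjoint sets with equal sums is due to Erd\H os and S\'ark\"ozy \cite{es}.

A polynomial $P_C$ has $D$ coefficients, each in $\{0,\dots,2^n\}$, so there are at most $2^s$ such polynomials. A set with at least $2s^2p$ elements, $p\ge2$, has at least $(2sp)^s$ subsets of size $s$. At least $(sp)^s>s!(p-1)^s$ of them have the same polynomial. Take a sunflower of $p$ of these and delete its common part. This leaves $p$ disjoint nonempty sets with the same polynomial.

Apply this to $R$ with the largest admissible $p=2^r$, remove the resulting group, and repeat. When fewer than $4s^2$ elements remain, make each of them a group with $r=0$. When the first group with a given $r$ is formed, fewer than $4s^22^r$ elements remain. Since $0\le r\le n$, we get $\sum_{a\in R}2^{-r(a)}\le4(n+1)s^2$. Finally, $H(X)\le\E\,r(X)+\log\sum_{a\in R}2^{-r(a)}$ by Gibbs' inequality.
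\end{proof}

The cells of each group are labelled by the binary words of length $r$, in a publicly agreed way.

The probability of a covertext is usually exponentially small. The next lemma lets Alice estimate it without ever seeing that covertext. The bound on $\sum w(a)$ is the familiar bound on total sensitivity; see \cite{ls}.

\begin{lemma}\label{l:lin}
There are numbers $w(a)\in[2^{-n},1]$ with $\sum_aw(a)\le D$ and functions $f_a:A\to[-1,1]$ such that $\mu(a)=w(a)\,\E_\mu f_a$ for all $a\in A$ and $\mu\in\cP$.
\end{lemma}
\begin{proof}
The linear span $L$ of $\cP$ in $\ell_1(A)$ has dimension at most $D$. Let $w(a)$ be the norm of the functional $v\mapsto v(a)$ on $L$. Then $1\ge w(a)\ge\mu_{(1,\dots,1)}(a)\ge2^{-n}$, and the Hahn--Banach theorem provides $f_a$. By Auerbach's lemma, $L$ has a basis of unit vectors $v_i$ whose coordinate functionals have norm one. Hence $w(a)\le\sum_i|v_i(a)|$, and we sum over $a$.
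\end{proof}

Estimates are occasionally wrong, and for perfect security it is not enough that this happens rarely. The probability of wrongly sending $a$ must be small compared with $\mu(a)$, which may be arbitrarily small or zero. We therefore show that a very unlikely covertext always lies in an unlikely set from a short list. A related role is played by the faces of the cube in \cite{ps}.

\begin{lemma}\label{l:face}
Let $\Lambda=1+d!\,n^dD$. There is a family $\cB$ of at most $D^{d+1}+1$ subsets of $A$ such that for all $\mu\in\cP$ and $a\in A$ some $B\in\cB$ satisfies
$$
a\in B,\qquad \mu(B)\le2^n\mu(a)^{1/\Lambda}.
$$
\end{lemma}
\begin{proof}
For each face $\Gamma$ of the convex hull of $t(Z)$, including the empty face and the hull itself, let $B_\Gamma=A\setminus\phi(t^{-1}(\Gamma))$. These sets form $\cB$. A nonempty face is determined by $d+1$ points of $t(Z)$, not necessarily distinct, that span it affinely. This gives the bound on $|\cB|$. As $\cB$ is finite and contains $A$, it suffices to consider $\mu=\mu_\theta$ with $\mu(a)<1$.

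The function $g(\alpha)=\log(P_A(\theta)/\theta^\alpha)$ is affine in $\alpha$, and a configuration $z$ has probability $2^{-g(t(z))}$. In particular $g\ge0$ on the hull. Take $u\le1$ with $u>\mu(a)^{1/\Lambda}$. Let $S=\{\alpha\in t(Z):g(\alpha)\le\log(1/u)\}$, and let $\Gamma$ be the smallest face containing $S$. Every configuration mapped into $B_\Gamma$ has probability less than $u$, so $\mu(B_\Gamma)\le2^nu$.

We claim that $g(\beta)\le\Lambda\log(1/u)$ for $\beta\in\Gamma\cap t(Z)$. This is clear if $\Gamma$ is empty or a point. Otherwise the barycentre $b$ of $S$ lies in the relative interior of $\Gamma$. Project $\Gamma$ injectively onto $\dim\Gamma$ of the coordinates. Each facet is then given by an inequality $\psi\ge0$, where the affine function $\psi$ is a determinant that takes integer values at most $d!\,n^d$ on $\Gamma\cap t(Z)$. Since $\psi(b)>0$, we have $\psi(b)\ge1/|S|\ge1/D$. So the point $b'=b+(b-\beta)/(\Lambda-1)$ satisfies all the facet inequalities and lies in $\Gamma$. Now $g(b')\ge0$ gives $g(\beta)\le\Lambda g(b)\le\Lambda\log(1/u)$, as claimed.

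Thus every covertext outside $B_\Gamma$ has probability at least $u^\Lambda>\mu(a)$, and so $a\in B_\Gamma$. Let $u$ decrease to $\mu(a)^{1/\Lambda}$.
\end{proof}

Let $\cF_a$ consist of $f_a$ and the indicators of those $B\in\cB$ that contain $a$. Put $\cF=\bigcup_a\cF_a$ and $K=D+|\cB|$; note that $|\cF|\le2^n+K$. By Lemma~\ref{l:lin} and the union bound, for every $u>0$,
\begin{equation}\label{eq:light}
\mu\{a:\ \E_\mu f<u\text{ for some }f\in\cF_a\}\le Ku .
\end{equation}
If $\hat f$ is the average of $f$ over $m$ samples, then Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\Pr\Big(\max_{f\in\cF}|\hat f-\E_\mu f|>\delta\Big)\le2|\cF|e^{-\delta^2m/2}.
\end{equation}

\begin{lemma}\label{l:tail}
Let $0<\delta\le1$ and $Q=8(n+1)\Lambda/\delta^3$. Fix $\mu\in\cP$, $a\in A$ and $f:A\to[-1,1]$. Consider the event that $\hat f\ge\E_\mu f+\delta$ and that every $B\in\cB$ containing $a$ contains at least $\delta m$ of the $m$ samples. Its probability is at most $(\mu(a)/2)^{m/Q}$.
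\end{lemma}
\begin{proof}
By Hoeffding's inequality the probability is at most $2^{-\delta^2m/2}$. With $B$ from Lemma~\ref{l:face}, it is also at most $2^m\mu(B)^{\delta m}\le2^{(n+1)m}\mu(a)^{\delta m/\Lambda}$. Take the geometric mean of the two bounds, with weight $\delta^2/(8(n+1))$ on the second. It is at most $2^{-\delta^2m/4}\mu(a)^{m/Q}$, and $\delta^2/4\ge1/Q$.
\end{proof}

Our last tool combines a fast inexact sampler with a slow exact one. A \emph{procedure} is a randomized algorithm that may call the oracle, and its \emph{cost} is the expected number of oracle calls. Repeated runs use fresh samples and coins. We need the following consequence of a theorem of Holtz, Nazarov and Peres \cite[Theorem~8, with $\alpha=5/2$]{hnp}.
\begin{quote}
(BF) For every infinitely differentiable $\Psi:[0,1]\to(0,1)$, a coin of bias $\Psi(p)$ can be simulated from fair coins and a coin of unknown bias $p$, with an expected number of tosses that is bounded uniformly in $p\in[0,1]$.
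\end{quote}

\begin{lemma}\label{l:comp}
Fix $\lambda\in(0,1)$. Let a procedure $\sS$ return an element of a finite set $Y$, and let a procedure $\sF$ either return an element of $Y$ or fail. There is a procedure $\sF\triangleright\sS$, not depending on $\mu$, which starts by running $\sF$, returns its output if there is one, and has the following property. Suppose that under $\mu$ the procedures $\sF$ and $\sS$ halt almost surely, with output probabilities $\alpha(\cdot)$ and $\pi(\cdot)$, and that
\begin{equation}\label{eq:alt}
\text{either }\alpha\le\lambda\pi,\text{ or }\alpha\text{ is a constant multiple of }\pi .
\end{equation}
Then the output of $\sF\triangleright\sS$ has distribution $\pi$, and for a constant $c_\lambda$
$$
\cost(\sF\triangleright\sS)\le\cost(\sF)+c_\lambda|Y|\,\Pr(\sF\text{ fails})\,\big(\cost(\sF)+\cost(\sS)\big).
$$
\end{lemma}
\begin{proof}
Let $p_0=\lambda/(1+\lambda)$. Since $\sum_{i\ge1}(1-p_0)^i=1/\lambda>1$, there is $k$ with $\sum_{i=1}^k(1-p_0)^i>1$. Extend the function $1/\sum_{i=1}^k(1-p)^i$ from $[0,p_0]$ to a smooth $\Psi:[0,1]\to(0,1)$, and put $\Phi(p)=(1-(1-p)^k)\Psi(p)$. Then $\Phi(p)=p/(1-p)$ on $[0,p_0]$ and $\max\Phi<1$. By (BF), a $\Phi(p)$-coin takes a bounded expected number of tosses of a $p$-coin.

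For $a$ with $\pi(a)>0$, a coin of bias $p_a=\alpha(a)/(\alpha(a)+\pi(a))$ is obtained by a race, as in \cite{dhkn}. Repeatedly run $\sF$ or $\sS$, chosen by a fair coin, until $a$ is returned, and report whether it came from $\sF$. This takes at most $2/\pi(a)$ runs on average.

If the initial run of $\sF$ fails, repeat the following round until an element is kept: draw $a$ by $\sS$ and keep it with probability $1-\Phi(p_a)$. In the first case of (\ref{eq:alt}) we have $\Phi(p_a)=\alpha(a)/\pi(a)$. In the second case $\Phi(p_a)$ does not depend on $a$. In both cases, if failure is possible, the kept element has distribution proportional to $\pi-\alpha$. So the overall output has distribution $\pi$.

A round takes $O(1+\sum_a\pi(a)/\pi(a))=O(|Y|)$ runs on average, and it succeeds with probability at least $1-\max\Phi$. Wald's identity gives the bound on the cost.
\end{proof}

We can now describe the stegosystem $St_\eta$, where $0<\eta<1$. Partition $A$ by Lemma~\ref{l:split}. Bob decodes a covertext as the label of its cell. Given $y^*$, let $Y$ be the set of covertexts whose labels are prefixes of $y^*$.

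The slow procedure $\sS$ draws a covertext, selects the cell of its group whose label is a prefix of $y^*$, and returns the first subsequent sample that lies in this cell. Since the cells of a group are equiprobable, its output distribution is $\pi(a)=2^{r(a)}\mu(a)$, $a\in Y$.

For the fast procedure $\sF$ put $\epsilon=\eta/3$ and $\delta=\epsilon/(4K)$, and take $Q$ from Lemma~\ref{l:tail}. Let $m$ be the least integer such that $m\ge Q\log(2/\epsilon)$ and the right side of (\ref{eq:hoef}) is at most $\epsilon$. Draw $m$ samples and set
$$
U(a)=\begin{cases}w(a)(\hat f_a-\delta)&\text{if $\hat f\ge\delta$ for all $f\in\cF_a$},\\ 0&\text{otherwise.}\end{cases}
$$
If the numbers $(1-\epsilon)2^{r(a)}U(a)$, $a\in Y$, have sum at most one, use them as output probabilities and fail with the remaining probability. Otherwise fail. Alice sends the output of $\sF\triangleright\sS$, formed with $\lambda=1-\epsilon^2$.

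\begin{theorem}\label{th:one}
For every hidden exponential family of size $n$ with $d$ parameters and every $\mu\in\cP$, the covertext sent by $St_\eta$ has distribution $\mu$ and is decoded without error. It carries on average at least $h(\mu)-(2d+3)\log(n+1)-2$ secret bits. With probability at least $1-\eta$ Alice makes only $m$ oracle calls, and $m$ is bounded by a polynomial in $n/\eta$.
\end{theorem}
\begin{proof}
We have $0\le U(a)\le1$. The inequality $U(a)>\mu(a)$ implies the event of Lemma~\ref{l:tail} for $f=f_a$, whose probability is at most $\epsilon\mu(a)$. Hence $\E\,U(a)\le(1+\epsilon)\mu(a)$, and $\alpha\le(1-\epsilon^2)\pi$ for every $y^*$. By Lemma~\ref{l:comp} the output has distribution $\pi$ given $y^*$. It lies in $Y$, so decoding is correct. Since $\Pr(a\in Y)=2^{-r(a)}$, its unconditional distribution is $\mu$. The number of secret bits is bounded in Lemma~\ref{l:split}.

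With probability at least $1-\epsilon$, all the averages $\hat f$ are within $\delta$ of their means. In that case $U\le\mu$, so the proposed output probabilities have sum at most one for every $y^*$. Also $U(a)\ge\mu(a)-2\delta w(a)$ whenever $\E_\mu f\ge2\delta$ for all $f\in\cF_a$. By (\ref{eq:light}), $\sum_{a\in A}U(a)\ge1-2\delta K-2\delta D\ge1-\epsilon$. Averaging over $y^*$, we find that $\sF$ succeeds with probability at least $(1-\epsilon)^3\ge1-\eta$.
\end{proof}

\section{General construction of a universal stegosystem}\label{sec:main}
The system $St_\eta$ consumes many covertexts for each one it sends, and its rare corrections may make the expected cost exponential. It also loses $O(\log n)$ bits per covertext. We now remove these three drawbacks.

Alice first sends some covertexts unchanged, which gives both parties a common estimate of $\mu$. After that she works with blocks. The cells are chosen so that, for every source near the estimate, the relative probabilities of the blocks in a cell are known up to a remainder of high order. This remainder can be simulated exactly with very few samples. Sources far from the estimate are handled by Lemmas~\ref{l:tail} and~\ref{l:comp}.

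Fix $0<\eta<1$ and put
$$
\gamma=\frac{\eta^2}{512\,n^2K},\qquad\delta=\frac\gamma{32},\qquad Q=\frac{8(n+1)\Lambda}{\delta^3},\qquad\epsilon=\frac\eta{16Q}.
$$
The block length is $T=\lceil(n/\eta)^\kappa\rceil$, where $\kappa$ is a sufficiently large constant depending only on $d$. Let
$$
J=\lceil\log T\rceil+1,\qquad m_0=T^2,\qquad m_1=\lceil\eta T/8\rceil,\qquad s=(nT+1)^{d+1}.
$$
In this section a quantity is called \emph{polynomial} if it is at most $(n/\eta)^c$ with $c$ depending on $d$ but not on $\kappa$. Since $n/\eta\ge2$, a polynomial quantity times a fixed power of $\log T$ is below $\sqrt T$ for large $\kappa$. We use this without further comment.

\paragraph{The header.}
Alice sends the first $m_0$ covertexts unchanged. Let $\bar f$ be the average of $f$ over this header, and let
$$
V=\{a\in A:\ \bar f\ge\gamma\text{ for all }f\in\cF_a\}.
$$
For $a\in V$ put $k_a=\lceil16/(w(a)\bar f_a)\rceil$ and $\nu(a)=16/k_a$. Then
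$$
\tfrac{16}{17}\,w(a)\bar f_a\le\nu(a)\le w(a)\bar f_a,\qquad k_a\le17\cdot2^n/\gamma .
$$
Both parties know these quantities. The analysis also uses the unknown numbers
$$
\Delta=\max_{f\in\cF}|\bar f-\E_\mu f|,\qquad\zeta_a=1-\frac{\mu(a)}{\nu(a)},\qquad\mu_*=\min_{a\in V}\mu(a),
$$
with $\mu_*=1$ if $V$ is empty. If $\Delta\le3\delta$, then $\E_\mu f_a/\bar f_a\in[29/32,35/32]$ for $a\in V$. Hence
\begin{equation}\label{eq:near}
\Delta\le3\delta\quad\Longrightarrow\quad|\zeta_a|\le1/4\ \text{ for all }a\in V .
\end{equation}

\paragraph{Types and cells.}
For a block $x\in A^T$ let $I=\{i:x_i\in V\}$. The \emph{type} of $x$ consists of
\begin{itemize}
\item[(a)] the set $I$ and the sequence $(x_i)_{i\notin I}$;
\item[(b)] the polynomials $\sum_{i\in I}(k_{x_i}P_{x_i})^j$ for $j=1,\dots,J$;
\item[(c)] a \emph{sketch} of $(x_i)_{i\in I}$, defined next.
\end{itemize}
A \emph{level set} is a set $\{a:\mu'(a)\le u\}$ with $\mu'\in\cP$ and $u\in\R$. The sketch is the first sequence, in a fixed order, of $\lceil(n+2)(D+1)/\epsilon^2\rceil$ covertexts in which every level set has frequency within $\epsilon$ of its frequency in $(x_i)_{i\in I}$. If $I$ is empty, so is the sketch. This is an $\epsilon$-approximation in the sense of \cite{vc}, and it exists for the usual reason. Level sets are cut out by half-spaces from the coefficient vectors of the $P_a$ in $\R^D$, so there are at most $(2^n+1)^{D+1}$ of them. By Hoeffding's inequality, a random sample with replacement from $(x_i)_{i\in I}$ then works with positive probability.

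We shall use the Weierstrass factor
$$
W(\zeta)=(1-\zeta)\exp\Big(\sum_{j=1}^J\frac{\zeta^j}j\Big)=1-\sum_{j>J}c_j\zeta^j .
$$
Here $c_j\ge0$ because $-W'(\zeta)=\zeta^J\exp(\sum_{j\le J}\zeta^j/j)$, and $\sum_jc_j=1$ because $W(1)=0$.

\begin{claim}\label{c:type}
For every header, every $\mu\in\cP$ and all blocks $x,x'$ of the same type,
\begin{align}
\mu^T(x)&=c\prod_{i\in I}\nu(x_i)W(\zeta_{x_i}),\label{eq:fact}\\
\mu^T(x)&\ge\mu_*^{2\epsilon T}\mu^T(x'),\label{eq:comp}
\end{align}
where $c$ depends only on the header, the type and $\mu$. Parts {\rm(b)} and {\rm(c)} of the type together take at most $2^{\eta T/8}$ values.
\end{claim}
\begin{proof}
Part (b) determines $\sum_{i\in I}(k_{x_i}\mu(x_i))^j$ for $j\le J$ when $\mu=\mu_\theta$, and by continuity for all $\mu\in\cP$. As $\zeta_a=1-k_a\mu(a)/16$, the type determines $\sum_{i\in I}\zeta_{x_i}^j$ for $j\le J$. Now (\ref{eq:fact}) follows from $\mu(a)=\nu(a)(1-\zeta_a)$.

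For (\ref{eq:comp}) we may assume $\mu_*>0$. Then
$$
\sum_{i\in I}\log\frac1{\mu(x_i)}=\int_0^{\log(1/\mu_*)}\#\{i\in I:\mu(x_i)\le2^{-u}\}\,du .
$$
The integrands for $x$ and $x'$ differ by at most $2\epsilon T$, because the two blocks have the same sketch. Outside $I$ the blocks coincide.

Part (b) consists of at most $J(Jn+1)^d$ integers between $0$ and $T(17\cdot4^n/\gamma)^J$, and part (c) takes a polynomial number of bits. In total this is at most a polynomial quantity times $J^{d+2}$ bits, which is less than $\eta T/8$.
\end{proof}

The distributions $\mu^T$, $\mu\in\cP$, belong to a hidden exponential family on $A^T$ of size $nT$ with $d$ parameters: take $Z^T$ with the sum of the statistics. Apply Lemma~\ref{l:split} in this family to each set of blocks of one type. This partitions $A^T$ into groups and cells. Each cell consists of at most $s$ blocks, all of the same type.

\paragraph{Sampling from a cell.}
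Fix a cell $C$. We build a procedure $\sL$ that is always cheap, and that samples exactly from $\mu^T(\cdot\mid C)$ when $\Delta\le3\delta$.

First we generate, for $a\in V$, a random sign $\pm1$ called an \emph{$a$-sign}. Let $\rho$ be the power of two in $(\gamma/8,\gamma/4]$. For a fresh sample $a'$, the number $\rho\,(1-w(a)f_a(a')/\nu(a))$ lies in $[-1,1]$ and has mean $\rho\zeta_a$. Randomized rounding turns it into a sign with that mean. Now use (BF) with a function equal to $2p-1/2$ on $[3/8,5/8]$. It converts signs of mean $u$ into a sign of mean $2u$ whenever $|u|\le1/4$. An $a$-sign is obtained by composing $\log(2/\rho)$ such conversions. Its cost is polynomial for every $\mu$, and its mean is $2\zeta_a$ if $|\zeta_a|\le1/4$.

Next we define a \emph{test} of $a$. Let $\sigma=\sum_{j>J}c_j2^{-j}\le2^{-J-1}$. Select an index $j>J$ with probability $2c_j2^{-j}/(1+\sigma)$, and with the remaining probability select none. If $j$ is selected, generate $j$ independent $a$-signs and reject if their product is $+1$. In all other cases accept. If $|\zeta_a|\le1/4$, the test accepts with probability
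\begin{equation}\label{eq:test}
1-\sum_{j>J}\frac{c_j2^{-j}\big(1+(2\zeta_a)^j\big)}{1+\sigma}=\frac{W(\zeta_a)}{1+\sigma}.
\end{equation}
For every $\mu$, it rejects with probability at most $2^{-J}$ and uses on average at most $(J+1)2^{-J}$ signs.

The procedure $\sL$ chooses $x\in C$ with probability proportional to $\prod_{i\in I}\nu(x_i)$ and tests each $x_i$, $i\in I$. It returns $x$ if all tests accept, and otherwise starts again. Since $T2^{-J}\le1/2$, it makes at most two attempts and uses at most $J+1$ signs on average. Therefore
\begin{equation}\label{eq:L}
\cost(\sL)\le\eta T/8\qquad\text{for every header and every }\mu .
\end{equation}

The procedure $\sF_m$ draws $m$ fresh samples and fails unless $|\hat f-\bar f|\le2\delta$ for all $f\in\cF$. If it does not fail, it runs $\sL$. The procedure $\sS$ draws blocks until one lies in $C$, and returns that block.

\begin{claim}\label{c:alt}
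For every header, every $\mu\in\cP$, every cell $C$ with $\mu^T(C)>0$ and $r\ge1$, and every $m\ge m_1$, the procedure $\sF_m$ satisfies {\rm(\ref{eq:alt})} with $\lambda=1/2$ and $\pi=\mu^T(\cdot\mid C)$.
\end{claim}
\begin{proof}
If $\Delta\le3\delta$, then $\sL$ has output distribution $\pi$ by (\ref{eq:near}), (\ref{eq:fact}) and (\ref{eq:test}). So $\alpha$ is a multiple of $\pi$.

Let $\Delta>3\delta$, and fix $f\in\cF$ with $|\bar f-\E_\mu f|>3\delta$. As $r\ge1$, the type contains more than one block, so $V$ is nonempty. Take $a\in V$ with $\mu(a)=\mu_*$. If $\sF_m$ does not fail, then $\hat f$ deviates from $\E_\mu f$ by more than $\delta$ in the direction of $\bar f$, and every $B\in\cB$ containing $a$ has frequency at least $\gamma-2\delta\ge\delta$. Apply Lemma~\ref{l:tail} to $f$ or $-f$. Since $m/Q\ge2\epsilon T$ and $2^{2\epsilon T}\ge2s$, every $x\in C$ satisfies
$$
\alpha(x)\le(\mu_*/2)^{2\epsilon T}\le\frac{\mu_*^{2\epsilon T}}{2s}\le\frac{\pi(x)}2 .
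$$
The last step uses (\ref{eq:comp}) and $|C|\le s$.
\end{proof}

\paragraph{Encoding and decoding.}
After the header Alice repeats the following step. She draws a block $x$ and finds its group. If $r(x)=0$, she sends $x$. Otherwise she reads the next $r(x)$ secret bits, takes the cell $C$ of the group with this label, and sends the output of
$$
\sF_{m_1}\triangleright(\sF_{m_0}\triangleright\sS),
$$
formed with $\lambda=1/2$. The outer procedure is cheap and rarely fails. The inner one fails so rarely that even the exponential cost of $\sS$ is absorbed. When fewer than $T$ of the $N$ covertexts remain, Alice fills these positions with unchanged samples.

Bob computes the partition from the header and concatenates the labels of the cells of the blocks he receives. We call this stegosystem $St_{N,\eta}$.

\begin{theorem}\label{th:main}
For every $d$ there is a constant $c(d)$ with the following property. Let $\cP$ be a hidden exponential family of size $n$ with $d$ parameters, let $0<\eta<1$, and let $N\ge(n/\eta)^{c(d)}$. Then for every $\mu\in\cP$:
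\begin{itemize}
\item[(i)] the $N$ covertexts sent by $St_{N,\eta}$ are independent with distribution $\mu$, and the secret text is decoded without error;
\item[(ii)] the rate satisfies $L_N\ge h(\mu)-\eta$;
\item[(iii)] the expected number of oracle calls is at most $(1+\eta)N$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Condition on the header and on all earlier steps. The unread secret bits are still fair and independent, since the number of bits read in a step depends only on the header and the block drawn. A cell $C$ of a group $G$ is selected with probability $\mu^T(G)2^{-r}=\mu^T(C)$. By Claim~\ref{c:alt} and two applications of Lemma~\ref{l:comp}, the block sent then has distribution $\mu^T(\cdot\mid C)$. For $r=0$ this is trivial. So the block sent has distribution $\mu^T$, whatever the past. It lies in $C$, so Bob recovers the bits that Alice has read.

(ii) Call the header \emph{good} if $\Delta\le\delta$. By (\ref{eq:hoef}), it is bad with probability at most $2^{-2nT}$. Fix a good header. By (\ref{eq:light}),
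$$
\beta:=\mu(A\setminus V)\le2\gamma K=(\eta/16n)^2 .
$$
The binary entropy of $\beta$ is at most $2\sqrt\beta$. So part (a) of the type of a random block has entropy at most $T(2\sqrt\beta+\beta n)\le\eta T/8$. By Claim~\ref{c:type}, the whole type has entropy at most $\eta T/4$. Applying Lemma~\ref{l:split} conditionally on the type, we obtain
$$
\E\,r\ge Th(\mu)-\eta T/4-(2d+3)\log(nT+1)-2 .
$$
Bad headers lower this bound by at most $nT2^{-2nT}$. Hence each block carries on average at least $T(h(\mu)-\eta/2)$ bits. At most $2T^2$ covertexts lie outside the blocks, and $h(\mu)\le n$. Thus (ii) holds for $N\ge4nT^2/\eta$, which determines $c(d)$.

(iii) It suffices to show that a step uses on average at most $\eta T/2$ samples besides the block $x$. Fix the header. Let $b_0$, $b_1$ and $b_2$ be the costs of $\sS$, of $\sF_{m_0}\triangleright\sS$ and of $\sF_{m_1}\triangleright(\sF_{m_0}\triangleright\sS)$, averaged over the selected cell and counted as zero when $r=0$. There are at most $2^{nT}$ cells, so
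$$
b_0\le\sum_{C:\,\mu^T(C)>0}\mu^T(C)\,\frac T{\mu^T(C)}\le T2^{nT}.
$$
Let $p_i$ be the failure probability of $\sF_{m_i}$; it does not depend on the cell. By (\ref{eq:L}), $\cost(\sF_{m_0})\le2T^2$ and $\cost(\sF_{m_1})\le\eta T/3$. Lemma~\ref{l:comp} gives
$$
b_1\le2T^2+O(s)\,p_0\,(2T^2+b_0),\qquad b_2\le\eta T/3+O(s)\,p_1\,(T+b_1).
$$
For a good header, (\ref{eq:hoef}) yields $p_0\le2^{-2nT}$ and $p_1\le2^{-\sqrt T}$. Then $b_1\le3T^2$ and $b_2\le\eta T/3+1$. For any header, $b_2=O(s^2T^22^{nT})$, so bad headers contribute at most $1$ to the average. The total is at most $\eta T/3+2\le\eta T/2$.
\end{proof}

\begin{corollary}\label{cor}
Let the covertexts be independent hidden Markov texts of length $\ell$ with a fixed number of states and a fixed alphabet, or a known function of independent noisy Ising images with $\ell$ pixels. Then properties {\rm(i)--(iii)} hold for all values of the unknown parameters as soon as $N$ exceeds a polynomial in $\ell/\eta$.
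\end{corollary}
Indeed, both classes lie in hidden exponential families of size $O(\ell)$ with a fixed number of parameters.

\section{How many samples are necessary}\label{sec:low}
The degree of the polynomial in Corollary~\ref{cor} depends on the number of states. We now show that this cannot be avoided, even for sources close to a fair coin.

Let $A=\{-1,1\}^\ell$. Let $\mathcal H_k$ consist of the distributions $\mu(a)=vM_{a_1}\cdots M_{a_\ell}\mathbf 1$, where $v$ is a positive probability vector of dimension at most $k$, and $M_1,M_{-1}$ are matrices with positive entries whose sum is stochastic.

\begin{theorem}\label{th:low}
Fix $k\ge4$ and $\beta>0$. There is $c>0$ such that the following holds for all large $\ell$ and all $N$. Let a stegosystem that sends $N$ covertexts be perfectly secure and error-free for all $\mu\in\mathcal H_k$. If $L_N\ge\beta\ell$ under the uniform source, then under this source the total number $\tau$ of oracle calls satisfies
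$$
\E\,\tau\ge c\,\ell^{\lfloor k/2\rfloor-1}.
$$
\end{theorem}
\begin{proof}
Expectations refer to the uniform source. Put $b=\lfloor k/2\rfloor-1$, and suppose that $\E\,\tau\le c\ell^b$, where $c\le1$ will be chosen below. Let $X$ be any one of the covertexts sent. We show that $X$ is usually close to one of the samples $x_1,\dots,x_\tau$.

Fix $1\le r\le k-1$. Choose a basis $e_0,\dots,e_r$ of row vectors in $\R^{r+1}$ such that $e_0$ is the uniform probability vector and $e_i\mathbf 1=0$ for $1\le i\le r$. Put $e_{r+1}=e_0$, and for $u=\pm1$ define $M_u$ by
$$
e_0M_u=\tfrac12e_0,\qquad e_iM_u=\tfrac12(\lambda_ie_i+\sigma u\,e_{i+1})\quad(1\le i\le r).
$$
Then $(M_1+M_{-1})\mathbf 1=\mathbf 1$. At $\lambda=0$, $\sigma=0$ all entries equal $1/(2r+2)$, so they are positive for small $\sigma>0$ and small $\lambda$. Take $v=e_0+\epsilon\sigma^{-r}e_1$. For all sufficiently small $|\epsilon|$ we obtain a member of $\mathcal H_k$, namely
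\begin{equation}\label{eq:curve}
\mu(a)=2^{-\ell}\big(1+\epsilon G(a)\big),\qquad
G(a)=\sum_{0=t_0<t_1<\dots<t_r\le\ell}\ \prod_{i=1}^r\lambda_i^{t_i-t_{i-1}-1}a_{t_i}.
\end{equation}
Perfect security for this source means that
$$
2^{-\ell}\big(1+\epsilon G(a)\big)=\E\Big[\mathbf 1_{X=a}\prod_{j\le\tau}\big(1+\epsilon G(x_j)\big)\Big].
$$
For small $|\epsilon|$ the product is at least
$$
1+\sum_{j\le\tau}\ln\big(1+\epsilon G(x_j)\big)\ge1+\epsilon\sum_{j\le\tau}G(x_j)-\epsilon^2\tau\max G^2 .
$$
Since $\Pr(X=a)=2^{-\ell}$ and $\E\,\tau<\infty$, letting $\epsilon\to0$ from both sides gives
\begin{equation}\label{eq:mart}
\E\Big[\sum_{j\le\tau}G(x_j)\ \Big|\ X=a\Big]=G(a).
\end{equation}
Both sides are polynomials in $\lambda$, and different sets $\{t_1,\dots,t_r\}$ give different monomials in $\lambda$. So (\ref{eq:mart}) holds for each function $a\mapsto a_{t_1}\cdots a_{t_r}$. By linearity it holds for every polynomial on $A$ of degree at most $k-1$ and mean zero.

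Choose $0<\delta\le1/8$ with binary entropy at most $\beta/3$, and put
$$
q(\rho)=\rho^{2b}\,\frac{\rho-1+2\delta}{2\delta}.
$$
This polynomial has degree at most $k-1$, satisfies $q(1)=1$, and is at most $\mathbf 1_{\rho>1-2\delta}$ on $[-1,1]$. The mean $\bar q$ of $q(\langle x_1,a\rangle/\ell)$ does not depend on $a$. By the moment bounds for sums of fair signs, $-c'\ell^{-b}\le\bar q\le0$, where $c'$ depends only on $k$ and $\delta$. Let $\xi$ be the number of indices $j\le\tau$ such that $x_j$ is at Hamming distance less than $\delta\ell$ from $X$. Applying (\ref{eq:mart}) to $q(\langle\cdot,a\rangle/\ell)-\bar q$ and averaging over $a$, we get
$$
\E\,\xi\ge1-\bar q+\bar q\,\E\,\tau\ge1-cc' .
$$

To pass from $\E\,\xi$ to $\Pr(\xi\ge1)$, divide $x^*$ into segments of $g=\ell^{2b}$ samples. Call a segment crowded if two of its samples are within distance $\ell/4$; this has probability at most $g^2e^{-\ell/8}$. A segment that is not crowded contributes at most one to $\xi$. Alice starts reading $\lceil\tau/g\rceil$ segments, and the event that she starts a given segment is independent of its content. Therefore
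$$
\E(\xi-1)_+\le\frac{\E\,\tau}g+\Big(1+\frac{\E\,\tau}g\Big)g^3e^{-\ell/8}=o(1),
$$
and so $\Pr(\xi\ge1)\ge1-cc'-o(1)$.

Consider the index of the first sample counted by $\xi$, taken to be $0$ if $\xi=0$. Its mean is at most $\E\,\tau$, so its entropy is $O(\log\ell)$. Given $x^*$ and a nonzero value of this index, $X$ lies in a Hamming ball with at most $2^{\beta\ell/3}$ elements. Choosing $c\le\beta/(3c')$, we obtain for large $\ell$
$$
H(X\mid x^*)\le O(\log\ell)+\beta\ell/3+(cc'+o(1))\ell<\beta\ell .
$$
The secret text is independent of $x^*$. So, also conditionally on $x^*$, an output that decodes to $r$ bits has probability at most $2^{-r}$. Hence $NL_N\le H(X_1,\dots,X_N\mid x^*)<N\beta\ell$, a contradiction.
\end{proof}

In particular, any system with properties (i)--(iii) for $\mathcal H_k$ must have $N=\Omega(\ell^{\lfloor k/2\rfloor-1})$.

Formula (\ref{eq:curve}) with $r=1$ also proves the statement about equiprobable blocks made in the Introduction. The probability of a block $x_1,\dots,x_N$ is $2^{-\ell N}\prod_j(1+\epsilon G(x_j))$, where $G(a)=\sum_t\lambda^{t-1}a_t$. By unique factorization in $\R[\epsilon,\lambda]$, this polynomial determines the block up to a permutation.

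\section{Discussion}\label{sec:disc}
Perfect universal steganography does not need equiprobable covertexts. Bob needs only equiprobable sets, and Alice needs only to sample exactly from such a set. For hidden exponential families both are possible at almost the full entropy, with polynomially many covertexts and, on average, a small fraction of additional samples.

Three limitations remain. The first is computational. The cells and the functions $f_a$ are obtained from existence arguments over exponentially large sets, and we do not know whether Theorem~\ref{th:main} has a polynomial-time version, even for hidden Markov texts. In contrast, the system of \cite{rr} is fast and is secure for every i.i.d.\ source, whereas our guarantee holds only within the chosen family.

Second, we allow dependence within a covertext but require different covertexts to be independent. The system of \cite{rr2} works on a single Markov stream. Our corrections use independent repetitions, and do not directly apply to a single hidden Markov stream.

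Third, we have not optimized the exponent $c(d)$. The number of faces in Lemma~\ref{l:face} already contributes a term of order $d^2$ to our bound, while Theorem~\ref{th:low} gives an exponent linear in the number of states. It would be interesting to find the true exponent, and to identify the families for which the number of samples is polynomial in the number of parameters as well.

\end{document}
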